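# High dimension low sample size PCA without moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spherical PCA guards against outlying observations, but not against heavy tails in the individual variables. We determine how much other methods can gain, in a spike model with Gaussian scores and i.i.d. noise entries. The sample size $n$ is fixed, the dimension $d$ grows, $k$ observations are replaced arbitrarily, and no variable carries more than a share $(\log d)^{-3}$ of the spike directions. For a single spike of size $d^\alpha$ and $n\ge 2k+3$, we construct one estimator that is consistent for every $\alpha>1$ and every noise law. If $n\le 2k+2$ and $\alpha<2$, there is a Student noise law under which no estimator is consistent. For one spike with known exponent and noise densities with tails $O(|x|^{-1-q})$, we find the critical exponent as a function of $n$, $k$, $q$ and the sparsity. For $t$ spikes with known distinct exponents, all exponents above one suffice under all unimodal noise laws if and only if $n\ge 2k+t+2$.

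**Keywords and phrases:** Heavy tails, lower bound, outlier, spherical PCA, spike model.

## 1. Introduction

For high dimension, low sample size (HDLSS) data, the success of principal component analysis (PCA) depends on the size of the leading eigenvalue. Jung and Marron [1] showed, under moment and mixing conditions, that a spike of size $d^\alpha$ is found when $\alpha>1$ and missed when $\alpha<1$. Zhou and Marron [2] obtained the same boundary for the spherical PCA (SPCA) of Locantore et al. [3], with Gaussian data and one Gaussian outlier. They asked for a quantification of breakdown, and for non-Gaussian results under moment conditions like those of Yata and Aoshima [4]. Shen, Shen and Marron [5] lowered the boundary for sparse eigenvectors, again for Gaussian data, and pointed out the difficulty of leaving that model.

Existing work treats heavy tails in two ways. The first shrinks each observation radially, as in SPCA and the winsorized PCA studied by Han, Kim and Jung [6]. This suits elliptical distributions, but not the separately contaminated entries considered by Alqallaf et al. [7].

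The second treats the entries separately, and lets both dimensions of the data matrix grow. Candès et al. [8] assume that the signal is incoherent. D'Orsi et al. [9] allow symmetric noise without moments, but need a bound on the entries of the signal, and their error grows with that bound. Novikov [10] treats such noise for sparse vectors with a flatness condition. These results do not address a fixed sample size with loadings of unknown and widely varying magnitudes.

This paper shows that the two questions of [2] have a joint answer, governed by $\nu=n-2k$. We assume Gaussian scores, i.i.d. noise entries and the weak spreading condition (1.2) below. With Student noise on $q<2$ degrees of freedom, SPCA needs $\alpha\ge2/q$, even without outliers. For the same noise, the best possible single-spike boundary is as follows.

| | $\nu=1$ | $\nu=2$ | $\nu\ge3$ |
|---|---|---|---|
| critical $\alpha$ | $2/q$ | $\max\{1,\,2/(2q+1)\}$ | $1$ |

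For $\nu\ge3$, a single polynomial-time estimator attains the Gaussian boundary under every noise law. It needs no moments, symmetry or density, and no knowledge of $\alpha$. Section 4 extends the table to sparse directions and several spikes, for known exponents and under a bound on the tail density.

The number three has a simple explanation. Regard each variable as a point in $\mathbb R^\nu$. Variables that carry the signal lie near a random line. A noise point of length $M$ lies near that line with probability about $M^{-(\nu-1)}$, and then contributes squared error $M^2$. The product stays bounded exactly when $\nu\ge3$. The main difficulty is that the line is unknown, and an arbitrary noise law can create false lines of its own.

Some ingredients are standard. Searching over lines through data points goes back at least to Fischler and Bolles [11]. The loss of two observations per outlier is the usual mechanism behind breakdown bounds (Donoho and Huber [12]). Our main lower bound uses the familiar device of comparing two posterior draws.

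### 1.1. Notation

The data form a $d\times n$ matrix $(x_{ji})$, with variables in rows and observations in columns. All limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. Put
$$R=\log d,\qquad h=\lceil R^2\rceil .$$
The letter $C$ denotes a constant, and $L$ a quantity of the form $CR^C$. Both may change from one appearance to the next, and may depend on anything that is held fixed. For unit vectors, $Angle(u,v)=\arccos|u^Tv|$.

### 1.2. Spike model

The clean observations are
$$X_i=\sum_{l=1}^t\sqrt{\lambda_l}\,z_{il}u_l+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
The scores $z_{il}$ are independent $N(0,1)$. The noise entries $\xi_{ji}$ are independent of the scores and i.i.d. with a fixed law $F$. We write $\tau(x)=P(|\xi_{11}|>x)$. The spikes satisfy $d^{\alpha_l}/2\le\lambda_l\le2d^{\alpha_l}$, where $\alpha_1>\dots>\alpha_t>0$ are fixed.

The matrix $U=[u_1,\dots,u_t]$ has orthonormal columns. When $F$ has finite variance, these are the leading eigenvectors of the covariance matrix. Writing $U_j\in\mathbb R^t$ for the $j$th row, we assume
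$$\max_j\|U_j\|^2\le(\log d)^{-3}. \tag{1.2}$$
Incoherence conditions typically ask for a bound near $1/d$ here. Theorem 2.2 shows that (1.2) cannot simply be dropped.

The sparsity index is $\beta\in(0,1]$ if $U$ has at most $d^\beta$ nonzero rows. Unless stated otherwise, $\beta=1$, which is no restriction. For $t=1$ we omit the index $l$.

Up to $k$ clean observations are replaced by outliers. Their positions and values may depend on the parameters, the scores, the noise and additional randomness. We write $T^*$ for a set of $n-k$ unaltered columns.

### 1.3. The aligned row estimator

This estimator is for a single spike. Consider pairs $(T,a)$, where $T$ is a set of $n-k$ columns and $a$ is a row. Row $j$ is *aligned* with $(T,a)$ if, for some real $c$,
$$|x_{ji}-cx_{ai}|\le2R\quad\text{for all }i\in T.$$

1. Let $\delta$ be the smallest fraction of unaligned rows over all pairs. Let $A$ be the largest positive integer with $e^{-A}\ge\max(\delta,1/R)$.
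2. Call a number $x$ *crowded* in column $i$ if, for some $r>0$,
$$|x|\cdot\#\{j:|x_{ji}-x|\le r\}>Ard.$$
3. Call $(T,a)$ *balanced* if $0<\max_{i\in T}|x_{ai}|\le A\min_{i\in T}|x_{ai}|$. For such a pair, let $K$ consist of the aligned rows $j$ such that, for all distinct $i,i'\in T$, the value $x_{ji}$ is not crowded in column $i'$.
4. Let $m_j$ be the $(k+1)$th largest of $|x_{j1}|,\dots,|x_{jn}|$. Obtain $K^\circ$ from $K$ by deleting the $2h$ rows with the largest $m_j$ (all rows, if there are fewer). Choose a balanced pair that maximizes $\sum_{K^\circ}m_j^2$.
5. Take the first column in the chosen $T$, set its entries outside $K^\circ$ to zero, and normalize to obtain $\hat u$.

If a step is undefined, return any unit vector. For fixed $n$, the computation takes $O(d^2\log d)$ arithmetic operations.

The crowding test removes the false lines. A value favored by the noise law is favored in every column, whereas the signal values in different columns are multiplied by independent scores.

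### 1.4. Consistency and strong inconsistency

We use the terms of [1], with a uniformity requirement.

- An estimator $\hat u_l$ is *consistent* under $F$ if $Angle(\hat u_l,u_l)\to^p0^\circ$ along every sequence of parameters and outlier mechanisms allowed in Section 1.2.
- It is *strongly inconsistent* along a given sequence if $Angle(\hat u_l,u_l)\to^p90^\circ$.

## 2. Underlying heavy-tailed model

In this section there is one spike and there are no outliers. The SPCA direction lies in the span of the observations. This remains true after centering at the $L_1$ median or taking pairwise differences, the two variants discussed in [2].

**Theorem 2.1.** *Let $t=1$, $k=0$, and let $F$ be Student's law with $q\in(0,2)$ degrees of freedom.*

- *For $\alpha>2/q$, uncentered SPCA is consistent.*
- *For $\alpha<2/q$, every estimator in the span of $X_1,\dots,X_n$ is strongly inconsistent along every sequence of parameters.*

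Thus Cauchy noise moves the boundary of SPCA to $\alpha=2$, however large the fixed sample size is.

*Proof.* Take $0<r<q$. Since $\|\xi_i\|^r\le\sum_j|\xi_{ji}|^r$, we have $\|\xi_i\|=O_p(d^{1/r})$. If $\alpha>2/q$ and $r$ is close to $q$, this is $o_p(\sqrt\lambda)$. Every normalized observation is then $\pm u+o_p(1)$, which proves the first claim.

Let $\Xi$ be the noise matrix. In each column, select the row with the largest absolute entry. W.h.p. these rows are distinct and the selected entries exceed $d^{1/q}/R$ in modulus. The other entries of these rows are $O_p(1)$, because the columns are independent. Hence $\sigma_{\min}(\Xi)\ge d^{1/q}/(2R)$ w.h.p.

By symmetry of $F$ and Jensen's inequality,
$$E|u^T\xi_i|^r\le E\Big(\sum_ju_j^2\xi_{ji}^2\Big)^{r/2}\le C\sum_j|u_j|^r\le Cd^{1-r/2}.$$
For $r$ close to $q$ this gives $\|\Xi^Tu\|=o_p(d^{1/q}/R)$. If $\alpha<2/q$, then also $\sqrt\lambda\|z\|=o_p(d^{1/q}/R)$. So, w.h.p., every nonzero $v$ in the span satisfies
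$$\frac{|u^Tv|}{\|v\|}\le\frac{\sqrt\lambda\|z\|+\|\Xi^Tu\|}{\sigma_{\min}(\Xi)-\sqrt\lambda\|z\|}\to^p0.\qquad\square$$

The next result explains the need for a spreading condition.

**Theorem 2.2.** *Let $t=1$, $k=0$ and $\lambda=d^\alpha$. In place of (1.2), let $u$ be an unknown coordinate vector. If $F$ is Student's law with $q<2/(n\alpha)$ degrees of freedom, then every estimator is strongly inconsistent along some sequence.*

*Proof.* Let $u$ be the $J$th coordinate vector, with $J$ uniform. Row $J$ has density $g\le C\lambda^{-n/2}$, and w.h.p. it lies in the ball of radius $R\sqrt\lambda$. On that ball, the density $f$ of a noise row is at least $(R\sqrt\lambda)^{-n(q+1)}/C$. Thus $g/f\le L\lambda^{nq/2}$ there. With $E_0$ denoting expectation under pure noise,
$$E(\hat u^Tu)^2\le o(1)+\frac{L\lambda^{nq/2}}d\sum_jE_0\hat u_j^2=o(1).\qquad\square$$

## 3. Impact of outliers

We now allow any noise law and $k$ arbitrary outliers.

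**Theorem 3.1.** *Consider the model of Section 1.2 with $t=1$.*

- *If $n\ge2k+3$, the aligned row estimator is consistent for every $\alpha>1$ and every law $F$.*
- *If $n\le2k+2$ and $\alpha<2$, there is a Student law $F$ under which no estimator is consistent, even when $F$ and $\alpha$ are known. The same holds for every $n$ when $\alpha<1$.*

In particular, five observations are enough for one arbitrary outlier and arbitrary noise at every $\alpha>1$, and four are not. The upper bounds in this paper share the following counting lemma.

**Lemma 3.2.** *Let $Y_j$ be finitely many independent nonnegative random variables, and let $\mu(x)=\sum_jP(Y_j>x)$. With probability at least $1-2^{-h}$,*
$$\#\{j:Y_j>x\}\le6\mu(x)+h\quad\text{for all }x\ge0.$$

*Proof.* For integers $m>h$, let $x_m=\min\{x\ge0:\mu(x)\le m/6\}$. If the inequality fails at $x$ with count $m$, then $m>h$ and $x\ge x_m$. So at least $m$ variables exceed $x_m$. That event has probability at most $\mu(x_m)^m/m!\le(e/6)^m\le2^{-m}$. Sum over $m>h$. $\square$

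*Proof of Theorem 3.1.* The second part follows from Theorem 4.2 below. For $n\le2k+2$, take $\nu=2$ and $q$ so small that $\alpha<2/(2q+1)$. For $\alpha<1$, take $\nu=n$ and any $q$.

We prove the first part. Probability calculations always refer to the clean data and hold for all choices of columns at once. They therefore apply to $T^*$, however it is chosen.

Put $w_j=\sqrt\lambda\,u_j$, so that a clean entry is $w_jz_i+\xi_{ji}$. Define
$$G_0=\{j:\max_i|\xi_{ji}|\le R\},\qquad G=\{j:\max_i|\xi_{ji}|\le R^2\}.$$
Every set $T$ of $n-k$ columns satisfies
$$\min_{i\in T}|x_{ji}|\le m_j\le\max_{i\in T}|x_{ji}|. \tag{3.1}$$
Taking $T=T^*$ gives
$$|w_j|\min_i|z_i|-R^2\le m_j\le|w_j|\max_i|z_i|+R^2,\qquad j\in G. \tag{3.2}$$

*Step 1: the size of $A$.* Since $\tau(R)\to0$, Markov's inequality shows that $G_0$ omits $o_p(d)$ rows and that $\sum_{j\notin G_0}w_j^2=o_p(\lambda)$. Let $a^*$ maximize $|w_j|$ over $G_0$. Every $j\in G_0$ is aligned with $(T^*,a^*)$, using $c=w_j/w_{a^*}$. Hence $\delta\to^p0$ and $A\to^p\infty$. In particular, $\max_i|z_i|\le A$ w.h.p.

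Now take any pair $(T,a)$. Choose distinct $i,i'\in T\cap T^*$ with $|x_{ai'}|\le|x_{ai}|$. An aligned row satisfies
$$|x_{ji'}-(x_{ai'}/x_{ai})x_{ji}|\le4R,$$
where $0/0=0$. Given the scores and row $a$, these events are independent for $j\ne a$. Given also $\xi_{ji}$, each confines $\xi_{ji'}$ to an interval of length $8R$.

For large $d$, such an interval either lies in $[-R^2,R^2]$ or misses $[-R,R]$. Its probability is thus at most $\max\{1-\tau(R^2),\tau(R)\}=1-\tau(R^2)$. Hoeffding's inequality and a union bound over $(a,i,i')$ give $\delta\ge\tau(R^2)-d^{-1/3}$ w.h.p. Therefore, w.h.p.,
$$\tau(R^2)\le2e^{-A},\qquad 1/R\le e^{-A}. \tag{3.3}$$

Call a quantity *negligible* if it is $O_p(A^Ce^{-A}\lambda)$ for some $C$. Such a quantity remains $o_p(\lambda)$ after multiplication by any fixed power of $A$. By $\alpha>1$, (1.2) and (3.3), the following are negligible: $dR^4$, the sum $\sum_{j\notin G}w_j^2$, and the largest sum of $w_j^2$ over $2h$ rows.

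*Step 2: uncrowded values are unlikely under $F$.* At least $3d/4$ rows satisfy $|w_j|\le2\sqrt{\lambda/d}$. We claim that, w.h.p., in each column, every interval $J$ with $F(J)\ge8h/d$ contains the noise entries of at least $dF(J)/8$ of these rows.

To see this, write the noise entries as quantile transforms of independent uniform variables. Divide $(0,1)$ into $\lfloor d/h\rfloor$ cells of equal length $\ell\in[h/d,2h/d]$. By Chernoff's bound, every cell receives at least $d\ell/4$ of the uniform variables from these rows in every column, except with probability $nde^{-h/6}$. The preimage of $J$ is an interval of length $F(J)$, and contains whole cells of total length at least $F(J)/2$. This proves the claim.

Suppose $r\ge2A\sqrt{\lambda/d}$. In these rows, $|\xi_{ji}-x|\le r$ implies $|x_{ji}-x|\le2r$. So, w.h.p., every number that is not crowded in some clean column belongs to
$$\mathcal G_A=\Big\{x:\ F([x-r,x+r])\le\frac{16Ar}{|x|}+\frac{8h}d\ \text{ for all }r\ge2A\sqrt{\lambda/d}\Big\},$$
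where $0\in\mathcal G_A$ by convention. For each value of $A$, this set is deterministic.

*Step 3: little noise passes the tests.* Temporarily fix an integer $1\le A\le\log R$, a row $a$, and three columns, labeled $1,2,3$. Condition on the scores and on row $a$. Suppose that $\max_i|z_i|\le A$ and that $c_i=x_{ai}/x_{a1}$ satisfies $1/A\le|c_i|\le A$ for $i=2,3$. For $j\ne a$, define the independent variables
$$Y_j=|\xi_{j1}|\,\mathbf 1\{x_{ji}\in\mathcal G_A\text{ and }|x_{ji}-c_ix_{j1}|\le4AR\text{ for }i=2,3\}.$$
Put $b_j=|w_j|+\sqrt{\lambda/d}$. Then $\sum_jb_j^2\le4\lambda$, and $b_j\ge8AR$ for large $d$.

Condition further on $\xi_{j1}=y$, with $|y|>4Ab_j$. Then $|x_{j1}|\ge3|y|/4$. So every point of $J_i=[c_ix_{j1}-4AR,\,c_ix_{j1}+4AR]$ has modulus at least $|y|/(2A)$.

If $J_i$ misses $\mathcal G_A$, the indicator vanishes. Otherwise pick $x\in J_i\cap\mathcal G_A$. The event $x_{ji}\in J_i$ implies $|\xi_{ji}-x|\le8AR+A|w_j|\le2Ab_j$. By the definition of $\mathcal G_A$, its probability is at most
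$$64A^3b_j/|y|+8h/d.$$
Columns 2 and 3 are conditionally independent. Thus the indicator has conditional expectation at most
$$\min\{1,CA^6b_j^2/y^2\}+128h^2/d^2.$$
With $C\ge16$, this bound also holds for $|y|\le4Ab_j$.

Let $\xi$ have law $F$, and put
$$\mu_0(x)=\sum_jE\big[\mathbf 1\{|\xi|>x\}\min\{1,CA^6b_j^2/\xi^2\}\big].$$
For large $d$, Lemma 3.2 gives $\#\{j:Y_j>x\}\le6\mu_0(x)+h+1$ for all $x$. Let $H$ consist of row $a$ and the $h+1$ rows with the largest $Y_j$, so that $|H|\le2h$. Then
$$\sum_{j\notin H}Y_j^2\le6\int_0^\infty2x\mu_0(x)\,dx=6\sum_jE\min\{\xi^2,CA^6b_j^2\}\le6dR^4+CA^6\tau(R^2)\lambda. \tag{3.4}$$

There are at most $n^3d\log R$ choices of the columns, $a$ and $A$. Hence (3.4) holds for all of them w.h.p., including the value of $A$ computed from the data.

Let $(T,a)$ now be the pair chosen by the estimator, with its sets $K$ and $K^\circ$. Step 4 shows that a balanced pair exists w.h.p. Since $|T\cap T^*|\ge n-2k\ge3$, we may take columns $1,2,3$ in $T\cap T^*$. Alignment and balance imply
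$$|x_{ji}-(x_{ai}/x_{ai'})x_{ji'}|\le4AR,\qquad j\in K,\quad i,i'\in T. \tag{3.5}$$
Together with Step 2, this shows that $Y_j=|\xi_{j1}|$ for $j\in K\setminus H$. By (3.3) and (3.4),
$$\sum_{K\setminus H}\xi_{j1}^2\ \text{ is negligible.} \tag{3.6}$$

*Step 4: almost all of the signal passes the tests.* W.h.p. $|w_{a^*}|\ge\sqrt{\lambda/(2d)}$, which is of larger order than $R$. Since $A\to^p\infty$, the pair $(T^*,a^*)$ is balanced w.h.p. Write $K_*^\circ$ for its trimmed set.

We use the Hardy–Littlewood maximal inequality (Rudin [13], Theorem 7.4). For a probability measure $P_0$ on the line, the set of $x$ such that $P_0([x-r,x+r])>\gamma r$ for some $r>0$ has Lebesgue measure at most $6/\gamma$.

Fix a constant $A_0\ge1$ and distinct columns $i,i'$. Let $\mathcal C$ be the crowded set of the clean column $i'$, defined with $A_0$ in place of $A$. It does not depend on $z_i$, and it contains the actual crowded set when $A\ge A_0$. The maximal inequality bounds the measure of $\mathcal C\cap[-B,B]$ by $6B/A_0$.

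For $j\in G_0$ with $|w_j|\ge R$, take $B=(1+\sqrt{A_0})|w_j|$. Conditionally on all the noise and the other scores,
$$P(w_jz_i+\xi_{ji}\in\mathcal C)\le P(|z_i|>\sqrt{A_0})+\frac{6B}{A_0|w_j|}\le CA_0^{-1/2}.$$
Multiply by $w_j^2$, sum over $j,i,i'$, and apply Markov's inequality. Rows with $|w_j|<R$, rows outside $G_0$ and the $2h$ trimmed rows contribute $o_p(\lambda)$ to $\sum_j w_j^2$. Since $A_0$ is arbitrary, $\sum_{j\notin K_*^\circ}w_j^2=o_p(\lambda)$. By (3.2) and the maximality of the chosen pair,
$$\sum_{K^\circ}m_j^2\ge\sum_{K_*^\circ}m_j^2\ge\sum_Gm_j^2-o_p(\lambda). \tag{3.7}$$

*Step 5: conclusion.* For $j\in K$, (3.1) and (3.5) give
$$m_j\le A|x_{j1}|+4AR,\qquad|x_{j1}|\le Am_j+4AR. \tag{3.8}$$
The first inequality, (3.6) and Step 1 show that $\sum_{K\setminus(G\cup H)}m_j^2$ is negligible. By (3.2), so is the sum of $m_j^2$ over $(K\setminus K^\circ)\cap G$, which has at most $2h$ rows. Since trimming removes the largest terms,
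$$\sum_{K^\circ}m_j^2\le\sum_{K\setminus H}m_j^2\le\sum_{K^\circ\cap G}m_j^2+\text{a negligible quantity}.$$
Thus $\sum_{K^\circ\setminus G}m_j^2$ is negligible, and by (3.8) so is $\sum_{K^\circ\setminus G}x_{j1}^2$.

Now (3.7) gives $\sum_{G\setminus K^\circ}m_j^2=o_p(\lambda)$. By (3.2), $\sum_{G\setminus K^\circ}w_j^2=o_p(\lambda)$. The squared noise on $K^\circ\cap G$ totals at most $dR^4$. Hence the vector $v=(x_{j1}\mathbf 1\{j\in K^\circ\})_j$ satisfies
$$\|v-\sqrt\lambda\,z_1u\|=o_p(\sqrt\lambda).$$

The column used by the estimator may be an outlier. But by (3.5) and balance, a nonzero multiple of its restriction to $K^\circ$ differs from $v$ by at most $4A^2R\sqrt d=o(\sqrt\lambda)$ in norm. Therefore $Angle(\hat u,u)\to^p0^\circ$. $\square$

## 4. Multi-spike model

With several spikes, SPCA is not a usable starting point even for Gaussian data. Suppose $n\ge3$, $\alpha_1>\alpha_2>1$, and there is one isotropic Gaussian outlier with direction $y$. The sum of the outer products of the normalized observations is $(n-1)u_1u_1^T+yy^T+o_p(1)$. Its second eigenvector therefore follows $y$, contrary to the case $l=2$ of Theorem 4.3 in [2].

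We say that $F$ has *regular tails of order* $q\ge0$ if, outside a bounded interval, it has a density bounded by $C|x|^{-1-q}$. Student's law with $q$ degrees of freedom has order $q$. Every unimodal law has order $0$, because a decreasing density satisfies $xf(x)/2\le\int_{x/2}^xf\le1$. Thus order $0$ is not a moment condition. For $\kappa>0$, define
$$\alpha^*(\kappa)=\max\Big\{\beta+\frac{2(1-\beta)}\kappa,\ \frac2\kappa\Big\}.$$

**Theorem 4.1.** *In the model of Section 1.2, let $\nu=n-2k\ge t$ and let $F$ have regular tails of order $q\ge0$. Suppose that*
$$\kappa=(\nu-t+1)q+\nu-t>0\qquad\text{and}\qquad\alpha_t>\alpha^*(\kappa).$$
*Then $u_1,\dots,u_t$ have consistent estimators. These depend on $k,\beta,\alpha_1,\dots,\alpha_t$, but not on $F$ or $q$.*

Only the smallest spike enters the condition, although the other spikes may be larger by any power of $d$.

*Proof.* Put $s=d^\beta$, $\alpha^*=\alpha^*(\kappa)$ and $D=diag(d^{\alpha_1/2},\dots,d^{\alpha_t/2})$. The clean data matrix is $UDZ^T+\Xi$, where $Z$ has independent centered Gaussian entries with variances in $[1/2,2]$. We write $Z_S$ for the submatrix with rows in $S$, and $U_K$ for $U$ with the rows outside $K$ set to zero.

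*Step 1: the estimator.* A *fit* is a triple $(T',Z',U')$ with the following properties.

- $T'$ is a set of $n-k$ columns.
- $Z'$ has $t$ columns and rows indexed by $T'$. Its entries are multiples of $d^{-\alpha_1}$ in $[-R,R]$, and all its $t\times t$ minors have modulus at least $1/R$.
- $U'$ is $d\times t$ with orthonormal columns, at most $s$ nonzero rows, and $\max_j\|U'_j\|^2\le2/R^3$.
- Whenever $U'_j\ne0$, we have $|x_{ji}-(Z'DU'_j)_i|\le2R$ for all $i\in T'$.

The *score* of this fit is the minimum of $|\det Z'_J|/|\det Z''_J|$ over all fits $(T'',Z'',U'')$ and all $t$-element sets $J\subset T'\cap T''$. Only finitely many scores occur. The estimators are the columns of $U'$ in a fit of maximal score.

A fit close to the truth exists w.h.p. Let $G=\{j:\max_i|\xi_{ji}|\le R\}$. Markov's inequality gives $U_G^TU_G\to^pI$. So $U_G=U^*\Gamma$, where $U^*$ has orthonormal columns and $\Gamma\to^pI$ is upper triangular. The diagonal of $D$ is decreasing, so $D^{-1}\Gamma D\to^pI$ also.

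Obtain $Z^*$ by rounding $Z_{T^*}(D^{-1}\Gamma D)^T$ to the grid. Then $U^*DZ^{*T}$ and $U_GDZ_{T^*}^T$ differ entrywise by $o(1)$. Hence $(T^*,Z^*,U^*)$ is a fit w.h.p., and $Z^*-Z_{T^*}\to^p0$.

*Step 2: noise near a fixed subspace.* Condition on $Z$, whose $\nu\times t$ submatrices have singular values in $[1/R,R]$ w.h.p. Fix a set $S$ of $\nu$ columns and a matrix $Z'_S$ satisfying the grid and minor conditions above. Let $V\subset\mathbb R^S$ be the column space of $Z'_S$. Write $\eta_j=(\xi_{ji})_{i\in S}$, and put
$$w_j=Z_SDU_j,\qquad r_j=dist(w_j,V),\qquad Y_j=\|\eta_j\|\,\mathbf 1\{dist(w_j+\eta_j,V)\le2R\sqrt\nu\}.$$
We claim that, for all $x>0$,
$$P(Y_j>x)\le Lx^{-\kappa}+Lx^{-1}\mathbf 1\{x\le Lr_j\}. \tag{4.1}$$

Any $t$ coordinates of a vector in $V$ determine it through a linear map of norm at most $L$. This has two consequences. First, every $v\in V$ has at least $\nu-t+1$ coordinates of modulus at least $\|v\|/L$. Second, given any $t$ coordinates of $\eta_j$, the indicator in $Y_j$ confines each remaining coordinate to an interval of length $L$.

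Suppose $x\ge L_1(r_j+1)$, where $L_1$ is a sufficiently large power of $R$. If $Y_j>x$, then $\eta_j$ is within $r_j+2R\sqrt\nu$ of $V$. So at least $\nu-t+1$ of its coordinates exceed $x/L$ in modulus, and $x/L$ lies in the range of the density bound.

Fix which coordinates these are. The first exceeds $x/L$ with probability at most $Lx^{-q}$. Condition on it and on the $t-1$ unselected coordinates. Each of the other $\nu-t$ coordinates must exceed $x/L$ and lie in a specified interval of length $L$. This has probability at most $Lx^{-1-q}$ for each. Independence and a union bound give $P(Y_j>x)\le Lx^{-\kappa}$.

For $x<2L_1$, (4.1) is trivial. The remaining values satisfy $2L_1\le x<2L_1r_j$, which forces $\nu>t$. Some coordinate of $\eta_j$ must exceed $x/\sqrt\nu$ in modulus. Given the others, it is confined to an interval of length $L$. So the probability is at most $L/x$, which proves (4.1).

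The number of choices of $(S,Z'_S)$ is polynomial in $d$. Thus, w.h.p., the conclusion of Lemma 3.2 holds for all of them. Let $K$ be any set of at most $s$ rows that omits the $h$ largest $Y_j$. Then $N(x)=\#\{j\in K:Y_j>x\}$ is at most $\min\{s,\varphi(x)+\psi(x)\}$, where
$$\varphi(x)=Ldx^{-\kappa},\qquad\psi(x)=Lx^{-1}\#\{j:Lr_j\ge x\}.$$
Since $N(x)$ is an integer,
$$N(x)\le\min\{s,\varphi(x)\}\mathbf 1\{\varphi(x)\ge1/2\}+2\psi(x).$$

The first term vanishes for $x>Ld^{1/\kappa}$. Below that point, $x^2\min\{s,\varphi(x)\}\le Ld^{\alpha^*}$, as is seen by evaluating at $x=(d/s)^{1/\kappa}$ and at the endpoint. At most $s$ of the $r_j$ are nonzero. Integrating $2xN(x)$ therefore gives
$$\sum_KY_j^2\le Ld^{\alpha^*}+L\sum_jr_j\le Ld^{\alpha^*}+L\sqrt{s\Delta},\qquad\Delta=\sum_jr_j^2. \tag{4.2}$$

*Step 3: removing the dependence on $\Delta$.* Take any fit $(T',Z',U')$ and any $\nu$-element set $S\subset T'\cap T^*$. Let $K$ be the set of nonzero rows of $U'$, without the $h$ exceptional rows of Step 2. Then $\|U'-U'_K\|_F^2\le2h/R^3\to0$. Define
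$$\mathcal E=U'_KDZ_S'^T-U_KDZ_S^T,\qquad\Phi=1+\|\mathcal E\|_F^2.$$
Row $j\in K$ of $\mathcal E$ has norm at most $Y_j+2R\sqrt\nu$. Since $s\le d^{\alpha^*}$, (4.2) yields
$$\Phi\le Ld^{\alpha^*}+L\sqrt{s\Delta}. \tag{4.3}$$

Put $Q=Z_SD^2Z_S^T+\Phi I$ and $Q'=Z'_SD^2Z_S'^T+\Phi I$. For every $v\in\mathbb R^S$ and large $d$,
$$\|DZ_S'^Tv\|^2\le2\|U'_KDZ_S'^Tv\|^2\le4\|DZ_S^Tv\|^2+4\Phi\|v\|^2.$$
Hence $Q'\preceq5Q$.

For $l\le t$, the $l$th eigenvalues of $Z_SD^2Z_S^T$ and $Z'_SD^2Z_S'^T$ are both within a factor $L$ of $d^{\alpha_l}$. Thus $\det Q\le L\det Q'$. The matrix $Q^{-1/2}Q'Q^{-1/2}$ has eigenvalues at most $5$ and determinant at least $1/L$, so $Q\preceq LQ'$.

With $\Pi$ the projection onto $V^\perp$, it follows that
$$\Delta\le tr(\Pi Q\Pi)\le L\,tr(\Pi Q'\Pi)\le L\Phi.$$
Substituting in (4.3) gives $\Phi\le Ld^{\alpha^*}$, simultaneously for all fits.

*Step 4: the fit of maximal score.* Let $J\subset T'\cap T^*$ have $t$ elements, and choose $S\supset J$ in Step 3. Put
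$$B=DZ_J^T(Z_J'^T)^{-1}D^{-1}.$$
Uniformly over all fits,
$$\|U'_K-U_KB\|_F\le Ld^{(\alpha^*-\alpha_t)/2}\to0. \tag{4.4}$$
Since $\|U_K\|\le1$ and $U_K'^TU'_K\to I$, every singular value of $B$ is at least $1-o(1)$. In particular,
$$|\det Z_J|/|\det Z'_J|=|\det B|\ge1-o(1).$$
So the fit $(T^*,Z^*,U^*)$ has score at least $1-o_p(1)$.

The chosen fit has at least this score. Comparing it with $(T^*,Z^*,U^*)$ shows that its matrix $B$ satisfies $|\det B|\le1+o_p(1)$. Together with the bound on the singular values, this gives $B^TB\to^pI$. Then (4.4) gives $U_K^TU_K\to^pI$, so $\|U-U_K\|_F\to^p0$ and $U'=UB+o_p(1)$.

Finally, for $l>m$ we have $|B_{lm}|\le Ld^{(\alpha_l-\alpha_m)/2}\to0$. An orthogonal upper triangular matrix is diagonal with entries $\pm1$. By compactness, the $l$th column of $U'$ is $\pm u_l+o_p(1)$. $\square$

We turn to the lower bound, which applies to all estimators.

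**Theorem 4.2.** *In the model of Section 1.2, let $F$ be Student's law with $q>0$ degrees of freedom. Let $\nu\ge t$ be an integer with $n\le2k+\nu$, and suppose that*
$$\alpha_t<\alpha^*(\kappa'),\qquad\kappa'=\nu q+\nu-t.$$
*The following hold for every estimator $\hat u_t$, even if it uses $F$, $\beta$ and the exponents.*

- *For every $\theta<45^\circ$,*
$$\liminf_{d\to\infty}\ \sup P\big(Angle(\hat u_t,u_t)>\theta\big)\ge1/2,$$
*where the supremum is over parameters and outlier mechanisms.*
- *If $n\le\nu$, then $\hat u_t$ is strongly inconsistent along some sequence of parameters, without any outliers.*

*Proof.* Choose $b\in(0,\min\{\beta,\alpha_t\})$ such that
$$\alpha_t<b+2(1-b)/\kappa'. \tag{4.5}$$
If $\alpha_t<2/\kappa'$, take $b$ close to $0$. Otherwise $\alpha_t<\beta+2(1-\beta)/\kappa'$, and $b$ close to $\min\{\beta,\alpha_t\}$ works. Put $p=d^{b-1}$ and $M^2=3d^{\alpha_t-b}$. Then $M\to\infty$, and (4.5) says that $pM^{\kappa'}\to0$.

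*Step 1: a prior.* We construct a random $d\times t$ matrix $W$. For each $l<t$, reserve a separate block of $\lceil d^b\rceil$ rows. On this block, column $l$ is constant with squared norm $d^{\alpha_l}$ and the other columns vanish. Each unreserved row is independently *active* with probability $p$. Active rows are independent and uniform on $[-M,M]^t$, and the remaining rows are zero.

Let $\tilde U=WD^{-1}$, with columns $\tilde u_l$. The law of large numbers gives $\tilde U^T\tilde U\to^pI$. The entries of $\tilde U$ are $O(d^{-b/2})$, and $O_p(d^b)$ of its rows are nonzero.

Write the singular value decomposition as $W=U\,diag(\sqrt{\lambda_l})\,O$. Then $\lambda_l/d^{\alpha_l}\to^p1$, and the rows of $U$ have norms uniformly $O_p(d^{-b/2})$. So, w.h.p., these parameters satisfy all the conditions of Section 1.2. By rotation invariance of the scores, $Wz_i+\xi_i$ follows (1.1).

Since $\|W^Tu_t\|=\sqrt{\lambda_t}$, we have $|\tilde u_l^Tu_t|\le\sqrt{\lambda_t}\,d^{-\alpha_l/2}\to^p0$ for $l<t$. As $u_t$ lies in the column space of $\tilde U$,
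$$u_t=\pm\tilde u_t+o_p(1). \tag{4.6}$$

*Step 2: two posterior draws.* Generate $\nu$ clean observations from $W$, with score matrix $Z$. Let $\mathcal F$ be the $\sigma$-field generated by these observations and $Z$. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal F$, with $t$th left singular vector $u'_t$.

Fix $Z$ with nonzero $t\times t$ minors, and let $C_Z$ denote constants that may depend on it. The unreserved data rows are i.i.d. with density $(1-p)f+pg$. Here $f$ is the product Student density on $\mathbb R^\nu$, and
$$g(x)=(2M)^{-t}\int_{[-M,M]^t}f(x-Zy)\,dy\le C_ZM^{-t}.$$
The bound follows by replacing $\nu-t$ factors of $f$ by their maximum and integrating the others.

A ball of radius $C_ZM$ has $g$-probability tending to one. On this ball, $f\ge M^{-\nu(q+1)}/C_Z$. So the posterior probability that a row in the ball is active is
$$\frac{pg}{(1-p)f+pg}\le C_Z\,pM^{\kappa'}\to0.$$
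Given $Z$, the expected number of rows active in both $W$ and $W'$ is therefore $o(dp)=o(d^b)$. The vector $\tilde u_t$ is supported on the active rows and has entries $O(d^{-b/2})$. With (4.6), we obtain
$$u_t^Tu'_t\to^p0. \tag{4.7}$$

*Step 3: the outliers.* Split the $n$ columns into sets $S,T_1,T_2$ with $|S|\le\nu$ and $|T_1|,|T_2|\le k$. Fill $S$ with the first $|S|$ observations from Step 2. Fill $T_1$ with fresh observations from $W$, and $T_2$ with fresh observations from $W'$.

This is a contaminated sample from $W$, with outliers in $T_2$. The matrices $W$ and $W'$ have the same joint law with the observations in $S$. So it is also a contaminated sample from $W'$, with outliers in $T_1$.

By (4.7) and the triangle inequality for angles, w.h.p. $\hat u_t$ is more than $\theta$ away from at least one of $u_t$ and $u'_t$. One of the two average error probabilities is thus at least $1/2-o(1)$. This proves the first claim.

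If $n\le\nu$, take $T_1$ and $T_2$ empty. The data are then $\mathcal F$-measurable, so
$$E(\hat u_t^Tu_t)^2\le E\big\|E[u_tu_t^T\mid\mathcal F]\big\|_F\le\big\{E(u_t^Tu'_t)^2\big\}^{1/2}\to0.$$
The prior gives probability tending to one to the allowed parameters. So the same convergence holds along some sequence of allowed parameters. $\square$

The two theorems meet when $t=1$, since then $\kappa=\kappa'$. They also meet for unimodal noise: take $q=0$ in Theorem 4.1, and let $q\downarrow0$ in Theorem 4.2. When $n-2k\le t$, apply Theorem 4.2 with $\nu=t$, noting that $\alpha^*(tq)\to\infty$ as $q\downarrow0$. This gives the following corollary.

**Corollary 4.3.** *Consider the model of Section 1.2 with known exponents and sparsity index, and put $\nu=n-2k$.*

- *Let $t=1$, $\nu\ge1$ and $q>0$. Consistency under all laws with regular tails of order $q$ is possible above, and impossible below, the exponent*
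$$\max\Big\{\beta+\frac{2(1-\beta)}{\nu(q+1)-1},\ \frac2{\nu(q+1)-1}\Big\}.$$
- *Let $\nu>t$. Consistency for all $t$ directions under all unimodal laws is possible if $\alpha_t>\alpha^*(\nu-t)$, and impossible if $\alpha_t<\alpha^*(\nu-t)$. For $\nu\le t$ it is impossible for any exponents. In particular, for $\beta=1$, it is possible for every $\alpha_t>1$ if and only if $n\ge2k+t+2$.*

## 5. Discussion

In the single-spike model studied here, the moment conditions proposed in [2] are needed for SPCA, but the estimation problem itself needs none once $n\ge2k+3$. The proof of the first part of Theorem 3.1 uses only that $\tau(\log d)\to0$. It therefore also covers laws that vary with $d$, such as $(1-\epsilon_d)N(0,1)+\epsilon_dH_d$ with any $\epsilon_d\to0$ and arbitrary $H_d$.

For sparse directions, outliers move the boundary even when the variance is finite. Take one spike, $n=3$, $\beta=1/2$, and Student noise with three degrees of freedom. The critical exponent is $13/22$ without outliers and $5/6$ with one. As $q\to\infty$, the boundary in Corollary 4.3 tends to the Gaussian boundary $\alpha=\beta$ of [5].

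Several questions remain open. We have not treated equality at the boundaries, or found the weakest form of (1.2). For $t>1$ and $q>0$, Theorems 4.1 and 4.2 can leave a gap. The multi-spike estimator uses an exhaustive search, known exponents and regular tails. We do not know whether $2k+t+2$ observations suffice for completely arbitrary noise when $t>1$.
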